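# Tight Worst-Case Bounds on Row Selection for Masking Sinkhorn Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training an imputation model on a large incomplete table is expensive. The SCIS system of Wu et al. lowers the cost by minimizing a masking Sinkhorn loss on a random subset of rows, aiming to stay within $\varepsilon$ of the full-data model. We determine how small the subset can be when rows and weights are chosen optimally. We fix the regularization and consider bounded data and smooth generators with boundedly many parameters, whose full-data loss grows quadratically around an interior minimizer. Suppose there are at most $F$ missing patterns, each with at most $s$ observed entries, where $s\ge3$ is fixed. Over tables of any length and width, the worst-case number of rows is

$$\Theta(1/\varepsilon)\ \text{ if }\varepsilon F\ge\tfrac1{16},\qquad \Theta\!\left(F\left(\frac{\log(1/(\varepsilon F))}{\log\log(1/(\varepsilon F))}\right)^{s}\right)\ \text{ otherwise.}$$

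The lower bound holds for a one-parameter generator whose loss is strongly convex under every weighting. A pilot-based procedure achieves expected error $\varepsilon$ with $O(1/\varepsilon)$ rows.

## I. Introduction

Incomplete tables with millions of rows make generative imputation costly. SCIS [1] responds in two steps. It trains the generator with the *masking Sinkhorn* (MS) divergence, and it uses a pilot sample to estimate how many random rows will bring the trained model within $\varepsilon$ of the full-data model. Its variance formula for $n$ out of $N$ rows is proportional to $1/n-1/N$, which corresponds to about $\varepsilon^{-2}$ rows when $N$ is large. We ask how far a better choice of rows could reduce this number.

For ordinary losses, it can be reduced to a constant. If a loss in $p$ parameters is an average of strictly convex per-row terms, then $p+1$ weighted rows reproduce its minimizer exactly [3]. The MS loss is not such an average, because the weight of each row affects the transport plan of all the others.

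A lower bound for the MS loss faces two difficulties. First, it is not enough to show that a small subset approximates the data distribution badly, since the selector only has to preserve $p$ numbers. Second, the selector can tune the weights to make errors cancel. We address both by building a table on which every small weighted subset moves the minimizer in the same direction.

Our contributions are as follows. They concern fixed regularization and the bounded, smooth, well-conditioned instances of Definition 2.

- We construct tables with $F$ masks and $s\ge3$ observed entries per row on which any $cFM^s$ weighted rows leave an error above $M^{-CM}/F$, for each integer $M\ge2$. The masks are independent of the data, and the generator is affine in one parameter.
- We prove a matching upper bound. For fixed $s\ge3$, this determines the worst-case sample size up to constant factors, jointly in $\varepsilon$ and $F$. When $F\ge1/\varepsilon$, no selection rule improves $\varepsilon^{-2}$ beyond order $\varepsilon^{-1}$ in the worst case.
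- We attain expected error $\varepsilon$ with $O(1/\varepsilon)$ rows using a pilot model and one pass over the table.

Section II reviews related work and defines the problem. Section III states the main theorem. Sections IV and V prove the lower and upper bounds, and Section VI concludes.

## II. Background

### A. Existing Selection Methods

Earlier methods fall into three groups. The first keeps uniform sampling and estimates the sample size from a pilot, as in BlinkML [2] and SCIS [1].

The second selects rows for additive losses. Hanneke et al. [3, Proposition 2] prove the $p+1$ bound above by a Carathéodory argument. Raj et al. [4] select rows by their influence functions. Balanced sampling [5] preserves prescribed averages, and we use its elimination step in Section V.

The third compresses a distribution under entropic transport [6]–[8]. The closest work is by Kokot and Luedtke [6]. In fixed dimension $d$, they show that $\omega(\log^dN)$ weighted points approximate the population as well as $N$ random points do in Sinkhorn divergence, up to $o_p(1/N)$. Our upper bound follows their idea of combining a second-order expansion with moment matching. Their theorem does not treat the trained parameter or the number of masks. We know of no earlier lower bound for preserving a Sinkhorn minimizer by weighted selection.

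We also use several ideas from entropic transport. The Hilbert embedding in Lemma 1 and its comparison with the divergence come from [9], [10]. The decomposition in Lemma 4 underlies the limit theorems of [11], [12]. The contraction argument in Lemma 5 is classical [15], and dimension-free sampling bounds were developed in [13]. We prove the versions that we need.

### B. Problem Definition

A table has rows $\mathbf x_i\in\mathbb R^d$ and masks $\mathbf m_i\in\{0,1\}^d$, for $1\le i\le N$. A generator assigns a reconstruction $\bar{\mathbf x}_i(\theta)$ to each row, where $\theta$ lies in the closed unit ball $\Theta\subset\mathbb R^p$. Any generator noise is fixed. Table I lists the main symbols.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $z_i=\mathbf m_i\odot\mathbf x_i$ | masked row |
| $y_i(\theta)=\mathbf m_i\odot\bar{\mathbf x}_i(\theta)$ | masked reconstruction |
| $w$ and $u$ | a probability vector on the rows, and the uniform one |
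| $F$ and $s$ | bounds on the number of distinct masks and of ones per mask |

For finitely supported probability measures, let

$$OT_\lambda(\nu,\mu)=\min_\pi\int|y-z|^2d\pi+\lambda\,\mathrm{KL}(\pi\,\|\,\nu\otimes\mu),$$

where $\pi$ ranges over couplings. Put $S_\lambda(\nu,\mu)=OT_\lambda(\nu,\mu)-\frac12OT_\lambda(\nu,\nu)-\frac12OT_\lambda(\mu,\mu)$.

**Definition 1 (Weighted MS loss).**
$$L_w(\theta)=S_\lambda\Big(\sum_iw_i\delta_{y_i(\theta)},\ \sum_iw_i\delta_{z_i}\Big).$$

When $w$ is uniform on a subset, $2L_w$ is the MS divergence defined by the cost matrix in [1]. The two entropy conventions differ by constants that cancel. As in the analysis of [1], the cost is the fixed quadratic one.

**Definition 2 (Regular instance).** A table and a generator are *$K$-regular* if:

1. $p\le K$, and each $y_i$ is $C^3$.
2. The vectors $z_i$, $y_i$ and the partial derivatives of $y_i$ up to order three have Euclidean norm at most $K$ on $\Theta$.
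3. Some $\theta_N$ with $|\theta_N|\le1/2$ satisfies $L_u(\theta)\ge L_u(\theta_N)+|\theta-\theta_N|^2/K$ on $\Theta$.

**Definition 3 (Minimum sample size).** Using the imputation difference of [1], let
$$\operatorname{err}(w)=\max_{\theta\in\arg\min_\Theta L_w}\Big(\frac1N\sum_i|y_i(\theta)-y_i(\theta_N)|^2\Big)^{1/2}.$$
For an instance, take the smallest support size of a $w$ with $\operatorname{err}(w)\le\varepsilon$. Let $n_\star(\varepsilon,F,s)$ be its supremum over all $K$-regular instances with at most $F$ masks and at most $s$ observed entries per row. Both $N$ and $d$ are unrestricted.

The selector may know the whole table and $\theta_N$. A lower bound on $n_\star$ therefore covers every rule for choosing rows with nonnegative weights.

## III. Overview

Write $\Lambda(x)=\log(e^e+1/x)/\log\log(e^e+1/x)$ and $K_0(\lambda)=\max\{2,\sqrt{2\lambda},4/\lambda\}$.

**Theorem 1.** *Fix $\lambda>0$, $s\ge3$ and $K\ge K_0(\lambda)$. For all $0<\varepsilon\le1$ and integers $F\ge1$,*
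$$n_\star(\varepsilon,F,s)\asymp\min\{F,1/\varepsilon\}\,\Lambda(\varepsilon F)^s,$$
*with constants depending only on $\lambda$, $s$ and $K$.*

The proof is completed at the end of Section V. Multiplying all points by $\sqrt{2/\lambda}$ reduces the problem to $\lambda=2$ and multiplies the loss by $2/\lambda$. All proofs therefore use $S=S_2$. Expanding the square gives

$$S(\nu,\mu)=\Psi(\nu,\nu)+\Psi(\mu,\mu)-2\Psi(\nu,\mu),\tag{1}$$

where $\Psi(\nu,\mu)=\max_\pi\{\int\langle y,z\rangle d\pi-\mathrm{KL}(\pi\|\nu\otimes\mu)\}$.

By Sinkhorn's scaling theorem [14], the optimal coupling has density $\kappa(y,z)=e^{\langle y,z\rangle}/(A(y)B(z))$ with respect to $\nu\otimes\mu$. Here $A,B$ are the positive solutions of

$$A(y)=\int\frac{e^{\langle y,z\rangle}}{B(z)}d\mu(z),\qquad B(z)=\int\frac{e^{\langle y,z\rangle}}{A(y)}d\nu(y).\tag{2}$$

They are unique up to $(tA,B/t)$, and $\Psi=\int\log A\,d\nu+\int\log B\,d\mu$.

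Suppose the measures lie in the ball of radius $R$, and normalize $\int B^{-1}d\mu=1$. Then (2) gives $|\log A|\le R^2$ and $|\log B|\le2R^2$ on that ball. Thus $A$, $B$ and $\kappa$ are bounded above and away from zero, independently of $d$.

Tensors carry the Euclidean norm of their entries. The map $E(z)=\bigoplus_{j\ge0}z^{\otimes j}/\sqrt{j!}$ satisfies $\langle E(y),E(z)\rangle=e^{\langle y,z\rangle}$.

## IV. Hard Instance Construction

We first compare the divergence with differences of moments. We then show that sparse weights on a grid cannot cancel too many moments, and combine the two facts. Constants in this section are absolute unless stated otherwise. The following example only illustrates the role of the masks.

**Example 1.** Take $F$ zero rows, where row $f$ observes columns $0$ and $f$. Let its reconstruction be $\theta e_0+te_f$, with $t$ a small affine function of $\theta$. By (1), the loss is $\theta^2+t^2\sum_fw_f^2+O(t^4)$. The coefficient $\sum_fw_f^2$ equals $1/F$ on the full table and is at least $1/n$ on any $n$ rows. No choice of weights cancels this excess.

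### A. Moments and the Sinkhorn Divergence

Let $\operatorname{mom}\mu=(\int z^{\otimes j}d\mu)_{j\ge1}$. We regard it as an element of the complex Banach space of sequences $\sigma=(\sigma_j)_{j\ge1}$ of symmetric tensors, with norm $\|\sigma\|_*=\sup_j\|\sigma_j\|$.

**Lemma 1.** *For measures in the unit ball and every $j\ge1$,*
$$\Big\|\int z^{\otimes j}d(\nu-\mu)\Big\|^2\le C\,2^jj!\,S(\nu,\mu).$$

*Proof.* For the pair $(\mu,\mu)$, symmetry and uniqueness allow the choice $A=B=\beta_\mu$ in (2). On the unit ball, $\beta_\mu(z)^2=e^{|z|^2}/\kappa(z,z)$ lies in $[c,C]$. The vector $\psi_\mu=\int E/\beta_\mu\,d\mu$ has norm one, and $\beta_\mu(z)=\langle\psi_\mu,E(z)\rangle$.

The Gibbs variational inequality gives
$$\Psi(\nu,\mu)\le\int\log\beta_\nu\,d\nu+\int\log\beta_\mu\,d\mu+\log\langle\psi_\nu,\psi_\mu\rangle.$$
Hence $S(\nu,\mu)\ge-2\log\langle\psi_\nu,\psi_\mu\rangle\ge\|\psi_\nu-\psi_\mu\|^2$.

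Let $P(z)=\langle T,z^{\otimes j}\rangle$ with $\|T\|=1$. The Taylor tensor of order $a$ of $\beta_\mu$ has norm at most $C/a!$. Thus $P\beta_\mu=\langle Q,E(\cdot)\rangle$ for a vector $Q$ with
$$\|Q\|^2\le C\sum_{a\ge0}\frac{(a+j)!}{(a!)^2}\le C\,2^jj!.$$
Finally,
$$\int P\,d(\nu-\mu)=\langle Q,\psi_\nu-\psi_\mu\rangle+\int P\,\frac{\beta_\nu-\beta_\mu}{\beta_\nu}\,d\nu.$$
The absolute value of the right side is at most $(\|Q\|+C)\|\psi_\nu-\psi_\mu\|$. Maximize over $T$. ∎

We need the reverse comparison for complex moments, so that it also controls derivatives.

**Lemma 2.** *There are $\rho\in(0,1/2]$ and $C$ such that, in every dimension, some holomorphic function $\tilde S$ on $\{\|\sigma\|_*,\|\sigma'\|_*<\rho\}$ satisfies*
$$|\tilde S(\sigma,\sigma')|\le C\|\sigma-\sigma'\|_*^2$$
*and $\tilde S(\operatorname{mom}\nu,\operatorname{mom}\mu)=S(\nu,\mu)$ for measures in the open ball of radius $\rho$.*

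*Proof.* Consider power series $P(z)=\sum_{j\ge0}\langle P_j,z^{\otimes j}\rangle$ with symmetric complex coefficients and the bilinear pairing. They form a Banach algebra under $\|P\|=\sum_j\|P_j\|$, because symmetrizing a tensor does not increase its norm.

Put $\sigma[P]=P_0+\sum_{j\ge1}\langle P_j,\sigma_j\rangle$. Let $T_\sigma P$ be the series with constant term $\sigma[P]$ and, for $j\ge1$, coefficient
$$\frac1{j!}\sum_{a\ge0}\langle P_a,\sigma_{a+j}\rangle,$$
where $a$ indices are contracted. By Cauchy–Schwarz, $\|T_\sigma P-P_0\|\le e\|\sigma\|_*\|P\|$. If $\sigma=\operatorname{mom}\mu$, then $T_\sigma P(y)=\int e^{\langle y,z\rangle}P(z)\,d\mu(z)$.

For $B_0=1$, $\|B-1\|<1/2$ and $\|\sigma\|_*<2\rho$, define
$$\mathcal N_\sigma(B)=T_\sigma(1/B)\big/\sigma[1/B].$$
For small $\rho$, this is holomorphic in $(\sigma,B)$, has constant term one, and lies within $C\rho$ of $1$. By Cauchy's estimate, after decreasing $\rho$, it maps $\{B_0=1,\ \|B-1\|\le1/4\}$ into itself with Lipschitz constant at most $1/2$.

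The system $A=\mathcal N_{\sigma'}(B)$, $B=\mathcal N_\sigma(A)$ therefore has a solution that is a uniform limit of holomorphic iterates. Consequently,
$$\tilde\Psi(\sigma,\sigma')=\sigma[\log A]+\sigma'[\log B]+\log\sigma'[1/B]$$
is holomorphic and bounded for $\|\sigma\|_*,\|\sigma'\|_*<2\rho$.

Now let $\sigma=\operatorname{mom}\nu$ and $\sigma'=\operatorname{mom}\mu$. Then $A,B$ are real and positive on the unit ball. Integrating $e^{\langle y,z\rangle}/(A(y)B(z))$ in both orders gives $\sigma[1/A]=\sigma'[1/B]=:Z$. Hence $(ZA,B)$ solves (2), and $\tilde\Psi=\Psi(\nu,\mu)$.

Set
$$\tilde S(\sigma,\sigma')=\tilde\Psi(\sigma,\sigma)+\tilde\Psi(\sigma',\sigma')-\tilde\Psi(\sigma,\sigma')-\tilde\Psi(\sigma',\sigma).$$
This is a mixed second difference with increment $\sigma-\sigma'$ in each argument. Cauchy's estimate bounds the second derivative of $\tilde\Psi$ on the balls of radius $\rho$, which proves the inequality. ∎

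### B. Sparse Weights on a Grid

For $M\ge2$, let $\mathcal G=\{0,\dots,M-1\}^s$ and $D=s(M-1)$. For grid points and multi-indices, $|g|$ denotes the sum of the coordinates. The finite-difference identity gives

$$\sum_{g\in\mathcal G}(-1)^{|g|}\prod_l\binom{M-1}{g_l}\,g^\alpha=0\qquad\text{whenever }|\alpha|<D.\tag{3}$$

Sparse weights fail to cancel some moment of much lower degree. The proof is a quantitative form of the usual minimum-distance argument for product codes.

**Lemma 3.** *If $\chi\in\mathbb R^{\mathcal G}$ has at most $(M/2)^s$ nonzero entries, then some $\alpha\in\mathcal G$ with $|\alpha|\le D-M/2$ satisfies*
$$\Big|\sum_g\chi_gg^\alpha\Big|\ge M^{-4sM}\|\chi\|_1.$$

*Proof.* We may assume $\max_g|\chi_g|=1$. Put $J=\lfloor M/2\rfloor$ and $U=M^M$. A Lagrange basis polynomial for any subset of $\{0,\dots,M-1\}$ has coefficient $\ell^1$-norm at most $U/M$. Its absolute value on $\{0,\dots,M-1\}$ is also at most $U/M$.

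Suppose that every moment in the statement has absolute value at most $(2U)^{-2s}$. We claim that if $|\chi_g|\ge x\ge(2U)^{-(s-1)}$, then each axis-parallel line through $g$ contains at least $J+1$ entries of absolute value at least $x/(2U)$.

If a line contains at most $J$ such entries, take the Lagrange polynomial that isolates $g$ among them. Multiply it by the Lagrange polynomials in the other coordinates that isolate the line. Every monomial of the product has its exponent in $\mathcal G$ and degree at most
$$(s-1)(M-1)+J-1\le D-M/2.$$
The pairing of this product with $\chi$ therefore has absolute value at most $U^s(2U)^{-2s}<x/2$. Direct evaluation shows that it is at least $x-M(U/M)x/(2U)=x/2$. This contradiction proves the claim.

Start at an entry of absolute value one and apply the claim in the $s$ directions in turn. This produces $(J+1)^s>(M/2)^s$ distinct nonzero entries, which is impossible. Hence some moment exceeds $(2U)^{-2s}$ in absolute value. The result follows from $\|\chi\|_1\le M^s$ and $(2U)^{2s}M^s\le M^{4sM}$. ∎

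### C. The Lower Bound

**Theorem 2.** *Fix $\lambda>0$ and $s\ge3$. There are $c_0,C_0>0$, depending only on $\lambda$ and $s$, with the following property. For all integers $F\ge1$ and $M\ge2$, there is a $K_0(\lambda)$-regular instance with $F$ masks, $s$ observed entries per row and data in $[0,1]^{1+F(s-1)}$ such that:*

1. *Every complete row occurs equally often with every mask.*
2. *The generator is affine in one parameter, and $\lambda/2\le L_w''\le3\lambda/2$ for every $w$.*
3. *Every $w$ supported on at most $c_0FM^s$ rows has $\operatorname{err}(w)>M^{-C_0M}/F$.*

*Proof.* We first describe the instance and reduce its minimizer to a single coefficient $\gamma_w$. We then bound this coefficient from above for the full table and from below for small subsets.

*The instance.* Let $h=M^{-H}$ and $\omega=(2sMh)^D$. The constant $H$ will be chosen large, and in particular so that $sMh\le\rho/2$. There is a common column $0$, and each block $f\in\{1,\dots,F\}$ has private columns $(f,1),\dots,(f,s-1)$. Mask $f$ observes column $0$ and the private columns of block $f$.

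For $g=(g_0,\dots,g_{s-1})\in\mathcal G$, form the complete row with $hg_0$ in column $0$ and $hg_l$ in every column $(f,l)$. Include it $\prod_l\binom{M-1}{g_l}$ times with each mask. This gives property 1. Define
$$z_{f,g}=h\Big(g_0e_0+\sum_{l\ge1}g_le_{f,l}\Big),\qquad b_{f,g}=(-1)^{|g|}e_{f,1}+\omega e_{f,2},$$
$$y_{f,g}(\theta)=z_{f,g}+\theta e_0+(\tau+a\theta)\,b_{f,g}.$$
Here $\tau=c_3\omega^2$, and $a,c_3\in(0,\rho/16]$ are small absolute constants.

Given $w$, let $w_{f,g}$ be the total weight of the copies of row $(f,g)$. Put $W_f=\sum_gw_{f,g}$ and $q=\sum_fW_f^2$. Let
$$\nu_t=\sum_{f,g}w_{f,g}\,\delta_{z_{f,g}+tb_{f,g}},\qquad\phi_w(t)=S(\nu_t,\nu_0).$$
By (1), translating $\nu$ by $v$ adds $|v|^2+2\langle v,\int z\,d(\nu-\mu)\rangle$ to $S(\nu,\mu)$. Every $b_{f,g}$ is orthogonal to $e_0$, so

$$L_w(\theta)=\theta^2+\phi_w(\tau+a\theta).\tag{4}$$

*The quadratic coefficient.* For complex $|t|<\rho/4$, the points $z_{f,g}+tb_{f,g}$ have norm less than $\rho$. Thus $\Delta(t)=\operatorname{mom}\nu_t-\operatorname{mom}\nu_0$ extends holomorphically to this disc.

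Every nonzero entry that block $f$ contributes to $\Delta_j(t)$ involves a private column of $f$ and no private column of another block. Different blocks therefore make orthogonal contributions. The contribution of block $f$ has norm at most $2j\rho^{j-1}|t|W_f\le2|t|W_f$. Hence $\|\Delta(t)\|_*^2\le4q|t|^2$.

By Lemma 2, $\phi_w$ extends holomorphically with $|\phi_w(t)|\le Cq|t|^2$. Put $\gamma_w=\phi_w''(0)/2$. For $|t|\le\rho/8$, Cauchy's estimates give

$$|\phi_w'(t)-2\gamma_wt|\le Cq|t|^2,\qquad|\phi_w''(t)|\le C.\tag{5}$$

Write $\dot\Delta=\Delta'(0)$. Dividing the bounds of Lemmas 1 and 2 by $t^2$ and letting $t\to0$ gives

$$c\sup_j\frac{\|\dot\Delta_j\|^2}{2^jj!}\le\gamma_w\le C\sup_j\|\dot\Delta_j\|^2.\tag{6}$$

The $(f,2)$ entry of $\dot\Delta_1$ is $\omega W_f$. Consequently,

$$\gamma_w\ge c_1\omega^2q.\tag{7}$$

For small $a$, (4) and (5) give $1\le L_w''\le3$ on $[-1,1]$ and $|L_w'(0)|\le1/2$. The instance is then $2$-regular, and the minimizer $\theta_w$ satisfies $|L_w'(0)|/3\le|\theta_w|\le|L_w'(0)|$. For small $c_3$, (5) and (7) give $\tau\gamma_w\le\phi_w'(\tau)\le3\tau\gamma_w$. Therefore, for every $w$,

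$$a\tau\gamma_w/3\le|\theta_w|\le3a\tau\gamma_w.\tag{8}$$

*The full table.* For $w=u$, each block has mass $1/F$. Split its contribution to $\dot\Delta_j$ according to the two terms of $b_{f,g}$.

The alternating term vanishes for $j\le D$ by (3). For $j>D$, its norm is at most $j(sMh)^{j-1}/F\le(2sMh)^{j-1}/F\le\omega/F$. The other term has norm at most $\omega/F$ for every $j$. Orthogonality and (6) give

$$\gamma_u\le C_1\omega^2/F.\tag{9}$$

*Small subsets.* Call block $f$ *sparse* if at most $(M/2)^s$ of the numbers $w_{f,g}$ are nonzero. For such a block, apply Lemma 3 to $\chi_g=(-1)^{|g|}w_{f,g}$, obtaining $\alpha$.

Consider the entry of $\dot\Delta_{|\alpha|+1}$ corresponding to the monomial $z^\alpha z_{(f,1)}$ in the columns of mask $f$. Only block $f$ contributes to it. The alternating term contributes $(\alpha_1+1)h^{|\alpha|}\sum_g\chi_gg^\alpha$, and the other term contributes at most $M\omega W_f$. The entry thus has absolute value at least
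$$\big(h^{D-M/2}M^{-4sM}-M\omega\big)W_f=X\omega W_f,$$
where $X=M^{HM/2-4sM}(2sM)^{-D}-M$. For large $H$, we have $X>0$.

These entries are distinct for distinct blocks and have tensor order at most $D$. Choosing the best order in (6) gives

$$\gamma_w\ge\frac{cX^2\omega^2}{D\,2^DD!}\sum_{f\text{ sparse}}W_f^2\ \ge\ 48C_1\omega^2\sum_{f\text{ sparse}}W_f^2.\tag{10}$$

The last inequality holds for all $M\ge2$ once $H$ is large in terms of $s$, because $(2sM)^D$ and $D2^DD!$ are both at most $M^{O_s(M)}$.

Let $c_0=c_1/(48\cdot2^sC_1)$, and suppose that $w$ uses at most $c_0FM^s$ rows. At most $2^sc_0F$ blocks are not sparse. If they carry at least half the mass, then $q\ge1/(4\cdot2^sc_0F)$, and we apply (7). Otherwise $\sum_{f\text{ sparse}}W_f^2\ge1/(4F)$, and we apply (10). In both cases,
$$\gamma_w\ge12C_1\omega^2/F.$$
Column $0$ of the reconstruction changes at unit speed with $\theta$. By (8) and (9),
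$$\operatorname{err}(w)\ge|\theta_w|-|\theta_N|\ge aC_1c_3\,\omega^4/F.$$
Since $\omega\ge M^{-HsM}$, property 3 follows.

For general $\lambda$, multiply all rows and reconstructions by $\sqrt{\lambda/2}$. Increase $H$ if necessary to keep the data in the unit cube. ∎

## V. Balanced Row Selection

The upper bounds cancel the first-order effect of reweighting and control the quadratic remainder. Constants in this section depend only on $K$ and $\lambda$, except in Theorem 4, where they also depend on $s$.

### A. The Influence of a Row

The loss involves three transport problems: $(y,z)$, $(y,y)$ and $(z,z)$. We write the arguments for the first, since they apply equally to the others.

For fixed $w$ and $\theta$, put $\kappa^w_{ij}=\kappa(y_i,z_j)$ and $\pi^w_{ij}=w_iw_j\kappa^w_{ij}$. Equation (2) defines these for all $i,j$, including rows of weight zero, and
$$c\le\kappa^w_{ij}\le C,\qquad\sum_jw_j\kappa^w_{ij}=\sum_iw_i\kappa^w_{ij}=1.$$
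The *row means* and *column means* of a matrix $V$ are $R_i=\sum_jw_j\kappa^w_{ij}V_{ij}$ and $R'_j=\sum_iw_i\kappa^w_{ij}V_{ij}$. Call $V$ *centered* if they all vanish.

**Lemma 4.** *Every matrix decomposes as $V_{ij}=\xi_i+\zeta_j+V^\perp_{ij}$ with a unique centered $V^\perp$. One can take $\|\xi\|_\infty+\|\zeta\|_\infty\le C(\|R\|_\infty+\|R'\|_\infty)$. Moreover, uniformly in $w$, each $\kappa^w_{ij}$ is $C$-Lipschitz in $\theta$, and the first three derivatives of $L_w$ are bounded by $C$.*

*Proof.* Let $(\mathsf P\zeta)_i=\sum_jw_j\kappa^w_{ij}\zeta_j$ and $(\mathsf P'\xi)_j=\sum_iw_i\kappa^w_{ij}\xi_i$. Both operators preserve $w$-means. Since $\kappa^w\ge c$, they contract the oscillation $\operatorname{osc}=\max-\min$ by a factor $1-c$. Centering is equivalent to

$$\xi+\mathsf P\zeta=R,\qquad\zeta+\mathsf P'\xi=R'.\tag{11}$$

Eliminating $\zeta$ gives $(\mathrm{Id}-\mathsf P\mathsf P')\xi=R-\mathsf PR'$. The right side has $w$-mean zero, so the Neumann series converges and gives the bound. The homogeneous equation has only constant solutions, which proves uniqueness.

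Now regard $\Psi$ as a function of the matrix $(\langle y_i,z_j\rangle)$. On the support of $w$, the optimal plan is smooth in this matrix by the implicit function theorem. Equation (2) extends smoothness to all $\kappa^w_{ij}$.

The derivative of $\log\kappa^w$ in direction $V$ differs from $V$ by a matrix of the form $\xi_i+\zeta_j$. Differentiating the marginal constraints shows that it is centered, so it equals $V^\perp$. Centered matrices are orthogonal in $L^2(\pi^w)$ to all matrices $\xi_i+\zeta_j$, and the derivative of $V^\perp$ has the latter form. The first three directional derivatives of $\Psi$ are therefore
$$\sum\pi^w_{ij}V_{ij},\qquad\sum\pi^w_{ij}(V^\perp_{ij})^2,\qquad\sum\pi^w_{ij}(V^\perp_{ij})^3.$$
The remaining claims follow from $\|V^\perp\|_\infty\le C\|V\|_\infty$, polarization and the chain rule. ∎

**Definition 4 (Influence vector).** For $1\le l\le p$, put $v_i=\partial y_i/\partial\theta_l$. Decompose $V_{ij}=\langle v_i,z_j\rangle$ by Lemma 4 and set $\ell_i^{yz}=\xi_i+\zeta_i$. Define $\ell_i^{yy}$ in the same way with $y$ in place of $z$. The vector $I_i(w,\theta)\in\mathbb R^p$ has $l$-th coordinate $2(\ell_i^{yy}-\ell_i^{yz})$.

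To measure the remainder, fix $\theta$ and take $A,B,\xi,\zeta$ for the weights $u$. Form the feature vector

$$\Big[(1,\xi_i,v_i)\otimes\frac{E(y_i)}{A(y_i)}\Big]\oplus\Big[(1,\zeta_i,z_i)\otimes\frac{E(z_i)}{B(z_i)}\Big].\tag{12}$$

Let $\Phi_i$ be the direct sum of these vectors over $l\le p$ and the three problems, with $v_i=0$ in the $(z,z)$ problem. Then $\|\Phi_i\|\le C$. Put $\eta(w)=\|\sum_i(w_i-u_i)\Phi_i\|$.

**Lemma 5.** *At each fixed $\theta$, the following hold for every $w$, with $\eta=\eta(w)$.*

1. *$|\kappa^w_{ij}-\kappa^u_{ij}|\le C\eta$ for all $i,j$.*
2. *$L_w-L_u=\sum_i(w_i-u_i)o_i+O(\eta)$, where the numbers $|o_i|\le C$ do not depend on $w$.*
3. *$\nabla L_w-\nabla L_u=\sum_i(w_i-u_i)I_i(u,\theta)+O(\eta^2)$.*

*Proof.* Write $\kappa^w_{ij}=a_ib_j\kappa^u_{ij}$ with $a_i,b_j\in[c,C]$. By (12), $\sum_jw_j\kappa^u_{ij}=1+O(\eta)$. Since $1/a_i=\sum_jw_j\kappa^u_{ij}b_j$,
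$$-\log a_i=\log\sum_jw_j\kappa^u_{ij}+\int_0^1\frac{\sum_jw_j\kappa^u_{ij}b_j^t\log b_j}{\sum_jw_j\kappa^u_{ij}b_j^t}\,dt.$$
The integral averages $\log b_j$ with weights at least $cw_j$. Thus
$$\operatorname{osc}\log a\le C\eta+(1-c)\operatorname{osc}\log b.$$
The same holds with $a$ and $b$ exchanged, so both oscillations are $O(\eta)$. Rescale so that $b_1=1$. Then $a_i,b_j=1+O(\eta)$, which proves part 1. Part 2 follows from $\Psi=\int\log A\,d\nu+\int\log B\,d\mu$.

For part 3, put $G(w)=\sum_{ij}\pi^w_{ij}\langle v_i,z_j\rangle$. By (1), $\partial L_w/\partial\theta_l=2G^{yy}(w)-2G^{yz}(w)$. Decompose $V$ under $u$. Its centering gives the exact identity
$$G(w)-G(u)=\sum_i(w_i-u_i)(\xi_i+\zeta_i)+\sum_{ij}(w_ia_i-u_i)(w_jb_j-u_j)\,\kappa^u_{ij}V^\perp_{ij}.$$
Furthermore,

$$\kappa^u_{ij}V^\perp_{ij}=\Big\langle\frac{E(y_i)}{A(y_i)},\frac{E(z_j)}{B(z_j)}\Big\rangle\big(\langle v_i,z_j\rangle-\xi_i-\zeta_j\big)\tag{13}$$

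is a bounded bilinear form in $(\Phi_i,\Phi_j)$. Both $\sum_i(w_ia_i-u_i)\Phi_i$ and $\sum_j(w_jb_j-u_j)\Phi_j$ have norm $O(\eta)$. The double sum is therefore $O(\eta^2)$. ∎

### B. Balanced Sampling

Call a random weight vector $w$ *$r$-spread* if
$$\mathbb E\Big\|\sum_i(w_i-u_i)\varphi_i\Big\|^2\le\frac2r\max_i\|\varphi_i\|^2$$
for all fixed vectors $\varphi_i$ in any Hilbert space. The empirical weights of $r$ independent uniform rows are $r$-spread. The elimination step of [5] achieves this property while preserving chosen averages exactly.

**Lemma 6.** *Let $1\le r\le N$, and partition the rows into groups of size at most $\lceil N/r\rceil$. Given $Q$ real functions on each group, there is an $r$-spread $w$ that uses at most $Q+1$ rows per group. In each group, it has the same mass as $u$ and gives the same weighted sums of these functions.*

*Proof.* Start from $u$. While a group has at least $Q+2$ positive weights, choose a nonzero direction on them that preserves the mass and the $Q$ sums. Move forward or backward until a weight becomes zero, with probabilities that make the expected move zero. Treat the groups independently.

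The errors of different groups are independent and have mean zero. A group of mass $m\le2/r$ contributes at most $m^2\max_i\|\varphi_i\|^2$ to the variance. Sum over the groups. ∎

**Lemma 7.** *If $w$ is $r$-spread, then with probability at least $1-C/r$, every minimizer $\theta_w$ of $L_w$ satisfies*
$$|\theta_w-\theta_N|\le C|\nabla L_w(\theta_N)|.$$

*Proof.* Part 2 of Lemma 5 gives $\mathbb E|L_w(\theta)-L_u(\theta)|^2\le C/r$ at each $\theta$. Both losses are $C$-Lipschitz. For any fixed $\delta>0$, a finite net and Markov's inequality therefore give $\sup_\Theta|L_w-L_u|\le\delta$ with probability at least $1-C_\delta/r$.

On this event, quadratic growth gives $|\theta_w-\theta_N|\le\sqrt{2K\delta}$. For a unit vector $e$ and $0<t\le1/2$, it also gives
$$L_w(\theta_N+te)+L_w(\theta_N-te)-2L_w(\theta_N)\ge2t^2/K-4\delta.$$
By the third-derivative bound,
$$e^\top\nabla^2L_w(\theta_N)e\ge2/K-4\delta/t^2-Ct.$$
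Choose $t$, and then $\delta$, sufficiently small. The same derivative bound yields $\nabla^2L_w\succeq\mathrm{Id}/K$ within distance $\sqrt{2K\delta}$ of $\theta_N$. Since $L_w(\theta_w)\le L_w(\theta_N)$, strong convexity gives $|\theta_w-\theta_N|\le2K|\nabla L_w(\theta_N)|$. ∎

### C. The Upper Bounds

Algorithm 1 keeps the pilot-and-retrain structure of SCIS, but uses the pilot to decide which rows to keep.

> **Algorithm 1. Pilot-balanced selection**
>
> **Input:** a table, a generator and an integer $1\le r\le N$.
>
> 1. Draw $r$ independent uniform rows, with empirical weights $w^0$.
> 2. Find a minimizer $\theta_0$ of $L_{w^0}$.
> 3. Compute $I_i(w^0,\theta_0)$ for every row $i$.
> 4. Split the table into at most $r$ groups of size at most $\lceil N/r\rceil$. Apply Lemma 6 to the $p$ coordinates of these vectors, obtaining $w$.
> 5. Return $w$ and a minimizer of $L_w$.

Once (2) and (11) are solved on the pilot, they express the influence of every other row through sums over pilot rows. Step 3 thus takes one pass over the table, and no transport problem on the full table is needed.

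**Theorem 3.** *On every $K$-regular instance, Algorithm 1 selects at most $(p+1)r$ rows and satisfies $\mathbb E\operatorname{err}(w)\le C/r$. The constant depends only on $K$ and $\lambda$.*

*Proof.* We first bound the error of the pilot, then that of its influence vectors, and finally that of the selected model. All features $\Phi_i$ are taken at $\theta_N$, where $\nabla L_u=0$.

Put $\delta_0=\eta(w^0)+|\theta_0-\theta_N|$. Lemma 5 gives $\mathbb E|\nabla L_{w^0}(\theta_N)|\le C/\sqrt r$. By Lemma 7 and the boundedness of $\Theta$, we get $\mathbb E\delta_0\le C/\sqrt r$.

Let $\kappa,V,\xi,\zeta$ refer to $(u,\theta_N)$, and let $\kappa',V'$ refer to $(w^0,\theta_0)$. Lemmas 4 and 5 give $\kappa'=\kappa+O(\delta_0)$ entrywise, and regularity gives $V'=V+O(\delta_0)$. Under $(w^0,\kappa')$, the matrix $V'_{ij}-\xi_i-\zeta_j$ therefore has row means
$$\sum_j(w_j^0-u_j)\kappa_{ij}V^\perp_{ij}+O(\delta_0)=O(\delta_0),$$
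where we used (13). The same bound holds for its column means. Lemma 4 now gives
$$\max_i|I_i(w^0,\theta_0)-I_i(u,\theta_N)|\le C\delta_0.$$

The selected weights balance the pilot's influence vectors exactly. Part 3 of Lemma 5 thus gives
$$\nabla L_w(\theta_N)=\sum_i(w_i-u_i)\big[I_i(u,\theta_N)-I_i(w^0,\theta_0)\big]+O(\eta(w)^2).$$
Conditionally on the pilot, $w$ is $r$-spread. Hence
$$\mathbb E|\nabla L_w(\theta_N)|\le C\,\mathbb E\delta_0/\sqrt r+C/r\le C/r.$$
Apply Lemma 7 and the Lipschitz bound on the generator. The exceptional event contributes at most $C/r$. ∎

When there are few masks, we can also balance the low-degree part of the remainder.

**Theorem 4.** *Consider a $K$-regular instance with at most $F$ masks and at most $s$ observed entries per row. For every integer $k\ge1$, some $w$ supported on at most $CFk^s$ rows satisfies*
$$\operatorname{err}(w)\le\frac{C^{k+1}}{k!\,F}.$$
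*The constant depends only on $K$, $\lambda$ and $s$.*

*Proof.* Let $r$ be a sufficiently large constant integer multiple of $F$. If $r>N$, take $w=u$. Otherwise, split the rows into at most $F+r$ groups of size at most $\lceil N/r\rceil$, each having a single mask.

Take the features (12) at $\theta_N$, and split each $E$ into tensor orders below $k$ and orders at least $k$. Within a group, all $y_i,z_i,v_i$ are supported on the same set of at most $s$ columns. The low-order part of $\Phi_i$ therefore has at most $6p(s+2)k^s$ distinct nonzero coordinate functions. Apply Lemma 6 to these functions and to the coordinates of $I_i(u,\theta_N)$. This uses at most $CFk^s$ rows.

Only the high-order part contributes to $\eta(w)$. Its squared norm is at most $C\sum_{j\ge k}C^j/j!\le C^{k+1}/k!$, after enlarging $C$. The linear term in part 3 of Lemma 5 vanishes, so
$$\mathbb E|\nabla L_w(\theta_N)|\le\frac{C^{k+1}}{k!\,r}.$$
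With probability at least $1/2$, the gradient is at most twice this bound. The event in Lemma 7 has probability greater than $1/2$. Any outcome in their intersection proves the theorem. ∎

*Proof of Theorem 1.* For the upper bound, if $\varepsilon F\ge1$, use Theorem 3 with $r=\lceil C/\varepsilon\rceil$, or all rows if $r>N$. If $\varepsilon F<1$, use Theorem 4 with the least $k\ge1$ such that $C^{k+1}/k!\le\varepsilon F$. Stirling's formula gives $k=O(\Lambda(\varepsilon F))$.

For the lower bound, first suppose that $\varepsilon F\le4^{-C_0}$. Apply Theorem 2 with the largest $M\ge2$ such that $M^{-C_0M}\ge\varepsilon F$. This $M$ is at least $c\Lambda(\varepsilon F)$.

Otherwise, $\Lambda(\varepsilon F)$ is bounded. Apply Theorem 2 with $M=2$ and $F'=\lfloor4^{-C_0}/\varepsilon\rfloor\le F$ masks, which gives $n_\star\ge c/\varepsilon$. If $F'=0$, this follows from $n_\star\ge1$. ∎

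## VI. Conclusion

We determined the worst-case number of weighted rows needed to reproduce an MS-trained model, for regular instances with fixed regularization and fixed $s\ge3$. Even one parameter can require arbitrarily many rows. With at least $1/\varepsilon$ missing patterns, order $1/\varepsilon$ is optimal, and pilot-balanced selection attains it. With a fixed number of patterns, the optimal order is $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^s$ as $\varepsilon\to0$.

The results assume exact minimization with the fixed quadratic cost. They do not cover a cost learned by a discriminator, and the constants may be exponentially large in powers of $K$ and $1/\lambda$. Theorem 4 is an existence result that uses the full-data solution. The hard instances depend on $\varepsilon$, have width proportional to their number of masks, and use a generator that oscillates on a fine grid. We leave open the cases $s\le2$ and the optimal dependence on the number of parameters.
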